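# LOWER SEMICONTINUITY AND DIFFERENTIABLE SELECTIONS IN NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many $C^1$ inequality constraints that are affine in $x$ for each value of a parameter $\theta$. On an open set of feasible parameters, the feasible set mapping is lower semicontinuous if, and only if, every relative interior point of every feasible set lies on an everywhere differentiable selection. No Slater or rank condition is needed. For polynomial coefficients we determine exactly which functions such systems can prescribe. We also treat convex constraints with an error bound and give consequences for optimality conditions.

AMS Subject Classification: 90 C 31, 90 C 30, 54 C 65, 14 P 10

Key words and phrases: partly convex program, point-to-set mapping, lower semicontinuity, differentiable selection, marginal value

## 1. INTRODUCTION

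Stability of a parametric convex program is usually expressed by a topological property, the lower semicontinuity of its feasible set. Zlobec [**15**] made this property the hypothesis of his saddle-point conditions for the programs

$$(P)\qquad \operatorname{Min}\ f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathcal P=\{1,\dots,m\},$$

in $(x,\theta)\in R^n\times R^p$, whose functions are convex in $x$. He called them convexifiable by a splitting, and later partly convex [**16**]. Throughout this paper $f^0,\dots,f^m$ are convex in $x$ and of class $C^1$. As in [**15**], $(P,\theta)$ is the convex program obtained by fixing $\theta$, $F(\theta)$ is its feasible set, and

$$\mathcal F=\{\theta:F(\theta)\ne\emptyset\},\qquad \mathcal P^=(\theta)=\{i: f^i(\cdot,\theta)=0\text{ on }F(\theta)\}.$$

Our interest is in the case $\mathcal P^=(\theta)\neq\emptyset$, where Slater's condition fails. Two small systems, both affine in the unknowns, show what is at issue.

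1.1. EXAMPLE. The constraints

$$x\ge\theta,\qquad x\ge-\theta,\qquad x\le\theta y,\qquad -1\le y\le1 \tag{1.1}$$

force $x=|\theta|$. The variable $y$ jumps at $\theta=0$, so $F$ is not lower semicontinuous there.

1.2. EXAMPLE. The constraints

$$0\le x\le\theta^2,\qquad \theta x\ge0,\qquad \theta x\ge\theta^3 \tag{1.2}$$

force $x=\theta_+^2$, where $a_+=\max\{a,0\}$. The solution again changes its formula at $0$, but now $F$ is continuous and the solution is differentiable.

Could a better choice of variables and constraints force $|\theta|$ while keeping $F$ lower semicontinuous? More generally, *how much smoothness is hidden in the hypothesis of lower semicontinuity?*

For constraints affine in $x$ and an open set of parameters, we show that it yields a derivative at every point. Section 2 proves this, together with a version for convex constraints. Section 3 gives an exact converse for polynomial coefficients. Section 4 tests the assumptions, and Section 5 returns to optimality.

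Michael's theorem [**12**] provides continuous selections, and a semialgebraic version is in [**1**]. Criteria for the existence of $C^k$ solutions are studied in [**4**] for linear equations and in [**8**, **10**] for linear inequalities. In particular, for one parameter and $k\le2$, Jiang and Luli [**8**] construct such solutions by elimination on the intervals that they call regular. Ilmanen's lemma (see [**9**]) gives a $C^{1,1}$ solution when one unknown lies between semiconvex lower and semiconcave upper bounds. Lipschitz stability of $F$ is known under constant rank type conditions, which give an error bound uniform in $\theta$ [**11**, **13**].

Here $n$ and $p$ are arbitrary, ranks may change, and no uniformity is assumed. To our knowledge, differentiability has not previously been derived from lower semicontinuity in this setting.

## 2. A CHARACTERIZATION OF LOWER SEMICONTINUITY

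A point-to-set mapping $\Gamma$ is *lower semicontinuous* at $\theta^*$ if $\operatorname{dist}(x,\Gamma(\theta))\to0$ as $\theta\to\theta^*$ in $R^p$, for every $x\in\Gamma(\theta^*)$. At interior points of $\mathcal F$ this agrees with [**15**, Definition 2.1]. A *selection* is a function $s$ with $s(\theta)\in\Gamma(\theta)$. We write ri for relative interior. Gradients are rows, and derivatives are in the sense of Fréchet.

2.1. DEFINITION. A parameter $\theta^*\in\mathcal F$ has *order* $q\ge1$ if for each $x^*\in\operatorname{ri}F(\theta^*)$ there is $c>0$ such that

$$c\operatorname{dist}(x,F(\theta^*))^q\le\max_i f^i(x,\theta^*)_+\quad\text{for all }x\text{ near }x^*.$$

This concerns the single program $(P,\theta^*)$. If its constraints are affine, then $\theta^*$ has order 1 by Hoffman's error bound [**6**].

2.2. THEOREM. *Let $F$ be lower semicontinuous on an open set $\Omega\subset\mathcal F$. Given $\theta^0\in\Omega$ and $x^0\in\operatorname{ri}F(\theta^0)$, there is a continuous selection $s$ of $\operatorname{ri}F$ on $\Omega$, with $s(\theta^0)=x^0$, that has the following properties at every $\theta^*\in\Omega$.*

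*(i) If $\theta^*$ has order 1, then $s$ is differentiable at $\theta^*$. If in addition the constraints are $C^2$, then*

$$s(\theta^*+h)=s(\theta^*)+s'(\theta^*)h+O(|h|^2). \tag{2.1}$$

*(ii) If $\theta^*$ has order $q\ge2$ and the constraints are $C^2$, then*

$$s(\theta^*+h)=s(\theta^*)+O(|h|^{1/(q-1)}).$$

Constants in $O(\cdot)$ may always depend on $\theta^*$. The error bound alone would give only the exponent $1/q$.

2.3. COROLLARY. *Suppose that every point of the open set $\Omega\subset\mathcal F$ has order 1, as is the case for constraints affine in $x$. Then $F$ is lower semicontinuous on $\Omega$ if, and only if, for all $\theta^0\in\Omega$ and $x^0\in\operatorname{ri}F(\theta^0)$ there is a selection, differentiable everywhere in $\Omega$, with $s(\theta^0)=x^0$.*

We prove the theorem with two lemmas and the following standard observation.

2.4. REMARK. Let $\psi(x,\theta)$ be continuous and convex in $x$. Suppose that $\{x:\psi(x,\theta^*)\le0\}$ contains a point $x^*$ and lies in an open ball. Then, for some $\delta>0$ and all $\theta$ near $\theta^*$, the set $\{x:\psi(x,\theta)\le\delta\}$ lies in the same ball. Indeed, choose $\delta$ with $\psi(\cdot,\theta^*)\ge2\delta$ on the boundary sphere. For $\theta$ near $\theta^*$ the set is convex, contains $x^*$, and misses that sphere.

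The first lemma treats a feasible set consisting of one point. Part (b) rests on the fact that an everywhere defined convex process, single-valued at the origin, is linear [**14**, Theorem 39.1]. Part (c) parallels the stability estimate for minimizers over a fixed set; compare [**3**, Proposition 4.32].

2.5. LEMMA. *Let finitely many functions $g^i(y,h)$ be $C^1$ and convex in $y\in R^k$, for $h$ near $0$. Put $G(h)=\{y:g^i(y,h)\le0\text{ for all }i\}$. Assume that $G(0)=\{0\}$ and that $G(h)\neq\emptyset$ for all small $h$. Let $I$ index the constraints active at $(0,0)$, and let $a_i$, $b_i$ be their gradients there in $y$ and $h$. Then the following hold uniformly for $y\in G(h)$ as $h\to0$.*

*(a) $y\to0$.*

*Suppose further that, for some $c>0$,*

$$\max_i g^i(y,0)\ge c|y|^q\quad\text{for all small }y\neq0. \tag{2.2}$$

*(b) If $q=1$, there is a matrix $D$ with $a_iD+b_i=0$ for $i\in I$, and $y=Dh+o(|h|)$. For $C^2$ functions the remainder is $O(|h|^2)$.*

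*(c) If $q\ge2$ and the functions are $C^2$, then $y=O(|h|^{1/(q-1)})$.*

Proof. Part (a) is Remark 2.4 with $\psi=\max_i g^i$.

We claim that for every vector $e$ there is $d(e)$ with

$$a_i\,d(e)+b_ie\le0,\qquad i\in I. \tag{2.3}$$

Otherwise Farkas' lemma gives $u_i\ge0$ with $\sum_I u_ia_i=0$ and $\sum_I u_ib_ie>0$. Put $\ell=\sum_Iu_ig^i$. The convex function $\ell(\cdot,0)$ vanishes at $0$ together with its gradient, so it is non-negative. Also $\nabla_h\ell\,e>0$ near $(0,0)$. Hence $\ell(y,te)>0$ for all small $y$ and small $t>0$. This contradicts (a), because $G(te)\neq\emptyset$.

The inactive constraints are negative near $(0,0)$, so the maximum in (2.2) may be taken over $I$.

(b) Differentiating (2.2) along rays gives

$$\max_{i\in I}a_id\ge c|d|\qquad\text{for all }d\neq0. \tag{2.4}$$

Add the inequalities (2.3) for $e$ and $-e$. By (2.4), $d(e)+d(-e)=0$, and so all these inequalities are equalities. The matrix $D$ with columns $d(e_j)$, where the $e_j$ are the unit vectors, therefore satisfies $a_iD+b_i=0$.

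For $y\in G(h)$ we have $g^i(y,0)\le O(|h|)$, so $y=O(|h|)$ by (2.2). Taylor's formula now gives

$$a_i(y-Dh)=a_iy+b_ih\le o(|h|),\qquad i\in I,$$

with $O(|h|^2)$ on the right in the $C^2$ case. Apply (2.4) to $y-Dh$.

(c) Taking non-negative combinations of the vectors $d(\pm e_j)$, we find $C\geq1$ and, for each $h$, a vector $y'$ with

$$|y'|\le C|h|,\qquad a_iy'\le b_ih\quad(i\in I).$$

For $y\in G(h)$ and $i\in I$, Taylor's formula gives

$$g^i(y',0)\le b_ih+O(|h|^2),\qquad g^i(y,0)\le-b_ih+O(|h||y|+|h|^2).$$

The terms $b_ih$ cancel in the average. By convexity and (2.2),

$$|y+y'|^q=O(|h||y|+|h|^2).$$

If $|y|\le2C|h|$, the assertion holds because $q\geq2$. Otherwise $|y+y'|\ge|y|/2$ and $|h|\le|y|$, whence $|y|^{q-1}=O(|h|)$. ∎

The second lemma reduces the general case to this one, at all parameters simultaneously. Let $\sigma$ be a selection of $\operatorname{ri}\Gamma$ near $\theta^*$. Call it *pinned at* $\theta^*$ if there is a set $J$ of coordinates, possibly empty, such that $\sigma_J$ is $C^2$ near $\theta^*$ and $\sigma(\theta^*)$ is the only $x\in\Gamma(\theta^*)$ with $x_J=\sigma_J(\theta^*)$.

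2.6. LEMMA. *Let $\Gamma$ be lower semicontinuous on an open set $\Omega$, with nonempty convex values in $R^n$, and let $x^0\in\operatorname{ri}\Gamma(\theta^0)$. There is a selection $s$ of $\operatorname{ri}\Gamma$, with $s(\theta^0)=x^0$, which near each $\theta^*\in\Omega$ is a finite sum $\sum\lambda_k\sigma_k$, where the $\lambda_k$ are real $C^2$ functions and the $\sigma_k$ are pinned at $\theta^*$.*

Proof. We use induction on $n$, the case $n=0$ being trivial. Let $\alpha_j(\theta)$ and $\beta_j(\theta)$ be the infimum and supremum of $x_j$ over $\Gamma(\theta)$. These extended real functions are upper and lower semicontinuous, respectively. Hence

$$\Omega'=\bigcup_j\{\theta\in\Omega:\alpha_j(\theta)<\beta_j(\theta)\}$$

is open. Outside $\Omega'$ the values of $\Gamma$ are single points.

Cover $\Omega'$ by open sets $U_\nu$, each provided with an index $j$ and a $C^2$ function $r$ such that

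$$\alpha_j<r<\beta_j\quad\text{on }U_\nu. \tag{2.5}$$

Locally a constant $r$ will do. If $\theta^0\in\Omega'$, then $\alpha_j(\theta^0)<x^0_j<\beta_j(\theta^0)$ for some $j$. In that case include a neighbourhood of $\theta^0$ with $r\equiv x_j^0$, and delete $\theta^0$ from all other members of the cover.

On $U_\nu$ consider the slice

$$\Gamma_\nu(\theta)=\{x\in\Gamma(\theta):x_j=r(\theta)\}.$$

By (2.5) the hyperplane meets $\operatorname{ri}\Gamma(\theta)$. Hence $\operatorname{ri}\Gamma_\nu(\theta)$ is its intersection with $\operatorname{ri}\Gamma(\theta)$ [**14**, Theorem 6.6 and Corollary 6.5.1].

The slice is lower semicontinuous. To see this, let $x\in\Gamma_\nu(\theta^*)$ and choose $x^\pm\in\Gamma(\theta^*)$ with $x_j^-<r(\theta^*)<x_j^+$. As $\theta\to\theta^*$, there are points $x(\theta),x^\pm(\theta)\in\Gamma(\theta)$ tending to $x,x^\pm$. Moving $x(\theta)$ towards one of $x^\pm(\theta)$, by a fraction of the segment that tends to zero, we reach $\Gamma_\nu(\theta)$.

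Omit the coordinate $j$ and apply the induction hypothesis. This gives selections $s_\nu$ of $\operatorname{ri}\Gamma_\nu$, with $s_\nu(\theta^0)=x^0$ if $\theta^0\in U_\nu$. A selection pinned for $\Gamma_\nu$ by $J$ is pinned for $\Gamma$ by $J\cup\{j\}$.

Take a locally finite $C^2$ partition of unity $\{\lambda_\nu\}$ on $\Omega'$, with supports in the sets $U_\nu$. Put $s=\sum\lambda_\nu s_\nu$ on $\Omega'$, and elsewhere let $s(\theta)$ be the only point of $\Gamma(\theta)$. Relative interiors are convex, so $s$ is a selection of $\operatorname{ri}\Gamma$. Near points of $\Omega'$ it has the required form. At every other point $s$ itself is pinned, with $J=\emptyset$. ∎

Proof of Theorem 2.2. Apply Lemma 2.6 to $F$. It suffices to prove continuity at $\theta^*$, (i) and (ii) for a selection $\sigma$ pinned at $\theta^*$. Put $x^*=\sigma(\theta^*)$, let $J'$ be the complement of $J$, and define

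$$g^i(y,h)=f^i\big((\sigma_J(\theta^*+h),\,x^*_{J'}+y),\ \theta^*+h\big).$$

Then $G(0)=\{0\}$ and $\sigma_{J'}(\theta^*+h)-x^*_{J'}\in G(h)$. Lemma 2.5(a) gives continuity.

Let $L$ be the subspace parallel to the affine hull of $F(\theta^*)$. Since $x^*\in\operatorname{ri}F(\theta^*)$ and $\sigma$ is pinned, $L$ contains no nonzero vector of the form $(0,y)$. Consequently, for some $c'>0$,

$$\operatorname{dist}(x^*+(0,y),F(\theta^*))\ge\operatorname{dist}((0,y),L)\ge c'|y|.$$

If $\theta^*$ has order $q$, this gives (2.2). Parts (b) and (c) of Lemma 2.5 finish the proof. ∎

Proof of Corollary 2.3. (Necessity:) This is Theorem 2.2(i). (Sufficiency:) The selections are continuous, and $\operatorname{ri}F(\theta^0)$ is dense in $F(\theta^0)$. ∎

REMARK. If $F(\theta)$ is a single point for every $\theta\in\Omega$, lower semicontinuity is automatic by Remark 2.4. Thus *a finite system of linear inequalities with $C^1$ coefficients, uniquely solvable on an open set of parameters, has a differentiable solution.*

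## 3. THE CONVERSE FOR POLYNOMIAL COEFFICIENTS

In this section a *system* is a finite set of constraints that are affine in $x$ with coefficients polynomial in $\theta$. A function is *piecewise rational* if its domain is a finite union of semialgebraic sets, on each of which it is a quotient of polynomials with nonvanishing denominator.

We use standard facts from [**2**]. In particular, the complement of a closed semialgebraic set $T\subset R^p$ is a finite union $\bigcup_k\bigcap_l\{a_{kl}>0\}$ with finitely many polynomials $a_{kl}$ [**2**, Theorem 2.7.2]. Hence

$$\varphi_T=\sum_k\prod_l(a_{kl})_+^3 \tag{3.1}$$

is a non-negative, piecewise polynomial $C^2$ function whose zero set is $T$.

3.1. THEOREM. *For a system and a semialgebraic $\Omega$, the selection in Theorem 2.2 can be chosen piecewise rational. It satisfies (2.1) at every point of $\Omega$.*

Proof. We follow the induction in Lemma 2.6. Fourier–Motzkin elimination, with cases distinguished by the signs of polynomials, partitions $\Omega$ into finitely many semialgebraic pieces. On each piece, every $\alpha_j$ and $\beta_j$ is either rational or identically infinite. In particular, $s$ is piecewise rational outside $\Omega'$.

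On a piece of $\{\alpha_j<\beta_j\}$, take for $r$ the rational function $(\alpha_j+\beta_j)/2$, $\alpha_j+1$, $\beta_j-1$ or $0$, according to which bounds are finite. The subset of $\Omega$ where $r$ is defined and satisfies (2.5) is open and semialgebraic, and it contains the piece. We obtain a finite cover $\{U_\nu\}$, which we adjust at $\theta^0$ as before. After multiplication by the squared denominator of $r$, each slice is again given by a system.

Put

$$d_\nu=\min\{1,\operatorname{dist}(\cdot,R^p\setminus U_\nu)\},\qquad T_\nu=\{2d_\nu\le\max\nolimits_\mu d_\mu\}.$$

The functions $\varphi_{T_\nu}/\sum_\mu\varphi_{T_\mu}$ form a piecewise rational $C^2$ partition of unity on $\Omega'$, with supports in the $U_\nu$. So the induction yields a piecewise rational $s$. Every parameter has order 1, which gives (2.1). ∎

Say that a system *forces* $g:R^p\to R$ if, for every $\theta\in R^p$, the set $F(\theta)$ is nonempty and $x_1=g(\theta)$ throughout it. Any number of further variables is allowed. The next result shows that, compared with boundedness, lower semicontinuity adds exactly one term to the Taylor expansion.

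3.2. THEOREM. *Let $g:R^p\to R$.*

*(A) The function $g$ is forced by a system with bounded sets $F(\theta)$ if, and only if, it is piecewise rational and at every $\theta$*

$$g(\theta+h)=g(\theta)+O(|h|).$$

*(B) The following are equivalent:*

*(i) $g$ is forced by a system with exactly one solution for every $\theta$;*

*(ii) $g$ is forced by a system whose mapping $F$ is lower semicontinuous on $R^p$;*

*(iii) $g$ is piecewise rational and differentiable, and at every $\theta$*

$$g(\theta+h)=g(\theta)+\nabla g(\theta)h+O(|h|^2).$$

Proof. We begin with (B). Remark 2.4 shows that (i) implies (ii), and Theorem 3.1 shows that (ii) implies (iii). Assume (iii).

*Step 1: auxiliary variables.* Let $\mathcal U$ be the class of functions satisfying (i). It contains the polynomials and is closed under addition and under multiplication by polynomials. If $0\le y\in\mathcal U$ and $a$ is a polynomial, then

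$$0\le x\le a^2y,\qquad ax\ge0,\qquad ax\ge a^3y$$

has the unique solution $x=a_+^2y$. Thus $a_+^2y$ and $a_+^3y=a\,a_+^2y$ belong to $\mathcal U$. It follows that every function (3.1) belongs to $\mathcal U$.

Consider an inequality

$$|b(\theta)x-a(\theta)|\le\varphi(\theta), \tag{3.2}$$

with polynomials $a,b$ and $\varphi\in\mathcal U$. Call it *valid* if $x=g(\theta)$ satisfies it for all $\theta$, and *decisive at* $\theta$ if $b(\theta)\neq0$ and $\varphi(\theta)=0$. It suffices to find finitely many valid inequalities such that at each $\theta$ one of them is decisive. Together with the systems that define their right-hand sides, they form a system as in (i).

*Step 2: the gradient is piecewise rational.* Fix $j$. For each $\theta$, the points $\theta+te_j$ with small $t>0$ lie in one piece of $g$, where $g=a/b$, say. The set of $\theta$ leading to a given piece is semialgebraic, and on it

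$$\partial_jg(\theta)=\lim_{t\downarrow0}\frac{a(\theta+te_j)-g(\theta)b(\theta+te_j)}{t\,b(\theta+te_j)}.$$

Subdivide according to the lowest power of $t$ present in the denominator. Since the limit is finite, it is the quotient of the coefficients of that power. Hence $\partial_jg$ is piecewise rational.

*Step 3: stratification.* The function

$$K(\theta)=\sup_{0<|h|\le1}|g(\theta+h)-g(\theta)-\nabla g(\theta)h|\,/\,|h|^2$$

is finite and semialgebraic. Let $V\subset R^p$ be an algebraic set of dimension $d$. There is an algebraic set $W$ of smaller dimension, empty if $d=0$, such that $V\setminus W$ is a finite union of semialgebraic sets $S$ with these properties:

1. $\operatorname{cl}S\setminus S\subset W$.
2. Near each of its points, $S$ coincides with the zero set of one polynomial map $H:R^p\to R^{p-d}$, whose Jacobian $H'$ has full row rank on $S$.
3. On $S$, the function $K$ is continuous, and $g$ and $\nabla g$ agree with rational functions $r_0$ and $\gamma$ that have no poles on $S$.

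Indeed, partition $V$ into finitely many connected Nash manifolds on which property 3 holds. The Zariski closure of each $d$-dimensional one is irreducible of dimension $d$. Hence $p-d$ polynomials vanishing on it have independent gradients outside a subset of smaller dimension. Let $W$ be the Zariski closure of the union of these subsets, the frontiers of the manifolds, and the manifolds of smaller dimension. Then remove $W$ from each manifold. (See [**2**, Sections 2.8, 2.9, 3.3 and 8.4].)

*Step 4: an inequality decisive on $S$.* Since $g-r_0$ vanishes on $S$, its gradient there lies in the row space of $H'$. Therefore the rational function

$$r=r_0+(\gamma-\nabla r_0)H'^{\mathrm T}(H'H'^{\mathrm T})^{-1}H$$

has the same value and gradient as $g$ at every point of $S$. If $d=p$, the terms containing $H$ are omitted. Write $r=a/b$ with $b\neq0$ on $S$, and put

$$\varphi=|H|^2+\varphi_{\operatorname{cl}S}\in\mathcal U.$$

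The zero set of $\varphi$ is $\operatorname{cl}S$. On $R^p\setminus W$ define $\rho=0$ on $S$ and $\rho=|bg-a|/\varphi$ elsewhere.

The function $\rho$ is locally bounded. Off $\operatorname{cl}S$ this follows from continuity. For $\theta$ near a given point of $S$, a nearest point $\theta'$ of $\operatorname{cl}S$ lies in $S$, and $|\theta-\theta'|\le C|H(\theta)|$ by property 2. Expanding $g$ and $r$ at $\theta'$ and using the continuity of $K$ on $S$, we get

$$|g(\theta)-r(\theta)|\le(K(\theta')+C')|\theta-\theta'|^2\le C''\varphi(\theta).$$

Let $w$ be a polynomial with zero set $W$. The supremum of $\rho$ on the compact set $\{w\neq0,\ |\theta|^2+w^{-2}\le t\}$ is a finite semialgebraic function of large $t$. It therefore grows at most polynomially [**2**, Proposition 2.6.1]. Thus $\rho\le M(1+|\theta|^2+w^{-2})^k$ for some $M$ and some integer $k\geq1$. Consequently

$$|w^{2k}b\,x-w^{2k}a|\le M\big(1+(1+|\theta|^2)w^2\big)^k\varphi$$

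is a valid inequality of the form (3.2); on $W$ its left side is zero. It is decisive on $S$.

Apply Steps 3 and 4 to $V=R^p$, then to the resulting set $W$, and so on. The dimension drops each time, so finitely many inequalities suffice. This proves (B).

We turn to (A). (Necessity:) The function $g=\alpha_1$ is piecewise rational by elimination. By Remark 2.4 the sets $F(\theta+h)$ are uniformly bounded for small $h$. Their points therefore violate the constraints at $\theta$ by $O(|h|)$, and Hoffman's bound gives the estimate.

(Sufficiency:) Repeat Steps 3 and 4, omitting $\nabla g$, with

$$K(\theta)=\sup_{0<|h|\le1}\frac{|g(\theta+h)-g(\theta)|}{|h|},\qquad r=r_0,\qquad\varphi=\sum_j|H_j|+\varphi_{\operatorname{cl}S}.$$

Now $|g-r|\le(K(\theta')+C')|\theta-\theta'|\le C''\varphi$ near points of $S$, and the rest of Step 4 is unchanged. Each $|H_j|$ is forced by the bounded system (1.1), with $H_j$ in place of $\theta$. So the resulting system has bounded solution sets and forces $g$. ∎

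In particular, no lower semicontinuous system forces $|\theta|$. For $p=1$, the functions in (B) are exactly the piecewise rational $C^1$ functions.

## 4. IMPORTANCE OF THE ASSUMPTIONS

Example 1.2 shows that a second derivative need not exist. The first derivative need not even be locally bounded.

4.1. EXAMPLE. For an integer $k\ge3$, the system

$$0\le x\le\theta_1^2,\qquad(\theta_1^{2k}+\theta_2^2)\,x=\theta_1^{2k+2}$$

has exactly one solution $s(\theta)$ for every $\theta\in R^2$. So $s$ satisfies (2.1) everywhere. However, $s(t,0)-s(t,t^k)=t^2/2$, and $s$ is not Lipschitz on any neighbourhood of the origin.

4.2. EXAMPLE. Existence of a continuous selection cannot replace lower semicontinuity. The equation $(\theta_1^2+\theta_2^2)x=\theta_1^3$ has exactly one continuous solution on $R^2$, and it is not differentiable at $0$.

4.3. EXAMPLE. Boundary points of $\mathcal F$ must be excluded. For

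$$\max\{0,\theta_1+\theta_2-\theta_3\}\le x\le\min\{\theta_1,\theta_2\},$$

the mapping $F$ is continuous relative to $\mathcal F$. Every selection vanishes on the rays through $(0,0,1)$, $(1,0,1)$ and $(0,1,1)$, while $s(t,t,t)=t$ for $t\geq0$. The first three directions span $R^3$. Hence no selection is differentiable at $0$, even relative to $\mathcal F$.

4.4. EXAMPLE. The exponent in Theorem 2.2(ii) is best possible. For $q\ge2$ put $s(\theta)=\operatorname{sgn}(\theta)|\theta|^{1/(q-1)}$. The $C^2$ constraints

$$|x|^q\le\theta x,\qquad e^{-1/\theta^2}(x-s(\theta))=0,$$

with the exponential read as $0$ at $\theta=0$, give $F(\theta)=\{s(\theta)\}$, and $0$ has order $q$. Differentiability can fail already at order 2: the constraints $x^2\le\theta^2$, $x\ge\pm\theta$ give $F(\theta)=\{|\theta|\}$.

## 5. CONNECTIONS WITH OPTIMALITY CONDITIONS

The saddle-point conditions in [**15**] keep the constraints from $\mathcal P^=(\theta^*)$ out of the Lagrangian. They enter instead through the mapping

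$$F_*^=(\theta)=\{x:f^i(x,\theta)\le0,\ i\in\mathcal P^=(\theta^*)\}.$$

If those constraints are affine at $\theta^*$ and this mapping is lower semicontinuous there, Lemma 2.5 allows a return to the classical Lagrangian $\mathcal L=f^0+\sum_{i\in\mathcal P}u_if^i$. Let $v(\theta)$ be the optimal value of $(P,\theta)$.

5.1. THEOREM. *Let $\theta^*\in\mathcal F$. Assume that $f^i(\cdot,\theta^*)$ is affine for $i\in\mathcal P^=(\theta^*)$, and that $F_*^=$ is lower semicontinuous at $\theta^*$, with $\theta$ ranging over a full neighbourhood.*

*(i) Every local minimum $(x^*,\theta^*)$ of (P) satisfies the Karush–Kuhn–Tucker conditions in all the variables $(x,\theta)$.*

*(ii) Suppose that the set $X^*$ of optimal solutions of $(P,\theta^*)$ is nonempty and bounded. Let $U^*$ be its set of Lagrange multipliers, which may be unbounded. Then for every $h\in R^p$*

$$\lim_{t\downarrow0}\frac{v(\theta^*+th)-v(\theta^*)}{t}=\min_{x\in X^*}\max_{u\in U^*}\nabla_\theta\mathcal L(x,\theta^*,u)\,h. \tag{5.1}$$

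Proof. Write $\mathcal P^==\mathcal P^=(\theta^*)$. By averaging feasible points, choose $\hat x\in F(\theta^*)$ at which all constraints outside $\mathcal P^=$ are strict. The constraints in $\mathcal P^=$ vanish on all of $F_*^=(\theta^*)$, since otherwise a short step from $\hat x$ would make one of them strict at a feasible point. Hence $F_*^=(\theta^*)=\hat x+L$ for a subspace $L$.

Fix $x^*\in F(\theta^*)$, and let $a_i,b_i$ be the gradients of $f^i$ in $x$ and $\theta$ at $(x^*,\theta^*)$. Regard $(w,h)\in L\times R^p$ as the parameter in

$$G(w,h)=\{y\in L^\perp:x^*+w+y\in F_*^=(\theta^*+h)\}.$$

Apply lower semicontinuity to the vertices of a simplex that surrounds $x^*$ in $x^*+L$. By convexity, for small $h$ the projection of $F_*^=(\theta^*+h)-x^*$ onto $L$ contains a fixed neighbourhood of $0$. Thus $G$ is nonempty near $(0,0)$. Moreover $G(0,0)=\{0\}$, and (2.2) holds with $q=1$ because the constraints are affine at $\theta^*$.

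Lemma 2.5(b) gives a linear map $D$ into $L^\perp$ such that

$$a_i(w+D(w,h))+b_ih=0,\qquad i\in\mathcal P^=, \tag{5.2}$$

and all points of $G(w,h)$ equal $D(w,h)+o(|w|+|h|)$. (If $\mathcal P^=$ is empty, take $D=0$.)

Consider the linearized constraints

$$a_id+b_ih\le0\quad\text{for all }i\text{ active at }(x^*,\theta^*). \tag{5.3}$$

The number $a_i(\hat x-x^*)$ is zero for $i\in\mathcal P^=$ and, by convexity, negative for the other active $i$. So for each $h$, the vector $d=D(0,h)+\tau(\hat x-x^*)$ solves (5.3) when $\tau$ is large.

Now let $d$ be any solution of (5.3). For $\varepsilon>0$ write

$$d_\varepsilon=d+\varepsilon(\hat x-x^*)=w+y,\qquad w\in L,\quad y\in L^\perp.$$

By (5.2), $a_i(y-D(w,h))\le0$ for $i\in\mathcal P^=$. Since $G(0,0)=\{0\}$, this means $y=D(w,h)$. Choosing points of $G(tw,th)$, we obtain points $x^*+td_\varepsilon+o(t)$ of $F_*^=(\theta^*+th)$. The remaining active constraints have negative derivative in the direction $(d_\varepsilon,h)$. Hence

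$$x^*+td_\varepsilon+o(t)\in F(\theta^*+th)\quad\text{for small }t>0. \tag{5.4}$$

(i) At a local minimum, (5.4) and $\varepsilon\to0$ show that $\nabla_xf^0d+\nabla_\theta f^0h\ge0$ for all solutions of (5.3). Farkas' lemma gives the multipliers.

(ii) The set $U^*$ is nonempty, since the non-affine constraints are strict at $\hat x$ [**14**, Theorem 28.2]. Let $x^*\in X^*$. By (5.4), the upper limit of the quotient in (5.1) is at most the minimum of $\nabla_xf^0d+\nabla_\theta f^0h$ over the solutions $d$ of (5.3). By linear programming duality, this minimum equals $\max_{u\in U^*}\nabla_\theta\mathcal L(x^*,\theta^*,u)h$.

For the reverse estimate, apply Remark 2.4 to $\psi=\max\{f^0-v(\theta^*),f^1,\dots,f^m\}$. Together with the upper estimate, it shows that $(P,\theta^*+th)$ has optimal solutions $x_t$ for small $t>0$, and that they stay bounded. Along a sequence realizing the lower limit, we may assume $x_t\to\bar x$, and then $\bar x\in X^*$. For $u\in U^*$ we have $\mathcal L(\cdot,\theta^*,u)\ge v(\theta^*)$, so

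$$v(\theta^*+th)-v(\theta^*)\ge\mathcal L(x_t,\theta^*+th,u)-\mathcal L(x_t,\theta^*,u).$$

Divide by $t$, pass to the limit and maximize over $u$. This proves (5.1), with the minimum attained at $\bar x$. ∎

Formula (5.1) and the argument of the last paragraph are classical under Slater's condition [**5**]. Versions under constant rank conditions are in [**7**, **13**]. The system (1.2) satisfies the hypotheses of Theorem 5.1 at $\theta^*=0$ but none of those conditions. It has no error bound uniform in $\theta$: for $\theta>0$, the point $x=0$ is at distance $\theta^2$ from $F(\theta)$ and violates the constraints by only $\theta^3$.

5.2. EXAMPLE. The full neighbourhood is essential. The Kuhn–Tucker program discussed in [**15**] minimizes $(\theta-2)^2+x^2$ subject to $0\le x\le(1-\theta)^3$ and $\theta\ge0$. Its optimum $x^*=0$, $\theta^*=1$ is not a Karush–Kuhn–Tucker point, although $F_*^=$ is lower semicontinuous there relative to $\mathcal F=[0,1]$.

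Nor can $F_*^=$ be replaced by $F$. The constraints $x\le0$, $\theta^2(x-\theta)\le0$ give the lower semicontinuous mapping $F(\theta)=(-\infty,\min\{0,\theta\}]$. The origin minimizes $\theta-x$ over them and is not a Karush–Kuhn–Tucker point.

## REFERENCES

[1] Aschenbrenner, M. and A. Thamrongthanyalak: *Whitney's extension problem in o-minimal structures*, Revista Matemática Iberoamericana **35** (2019), 1027–1052.

[2] Bochnak, J., M. Coste and M.-F. Roy: *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Bonnans, J. F. and A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] Fefferman, C. and G. K. Luli: *Solutions to a system of equations for $C^m$ functions*, Revista Matemática Iberoamericana **37** (2021), 911–963.

[5] Gol'shtein, E. G.: *Theory of Convex Programming*, American Mathematical Society, Providence, 1972.

[6] Hoffman, A. J.: *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards **49** (1952), 263–265.

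[7] Janin, R.: *Directional derivative of the marginal function in nonlinear programming*, Mathematical Programming Study **21** (1984), 110–126.

[8] Jiang, F. and G. K. Luli: *Smooth solutions to systems of linear inequalities on $\mathbb R$*, arXiv:2606.22805 (2026).

[9] Kryštof, V.: *Generalized versions of Ilmanen lemma: Insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions*, Commentationes Mathematicae Universitatis Carolinae **59** (2018), 223–231.

[10] Luli, G. K. and K. O'Neill: *On $C^m$ solutions to systems of linear inequalities*, arXiv:2303.14214 (2023).

[11] Mehlitz, P. and L. I. Minchenko: *R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization*, arXiv:2005.06768 (2020).

[12] Michael, E.: *Continuous selections. I*, Annals of Mathematics **63** (1956), 361–382.

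[13] Minchenko, L. and S. Stakhovski: *Parametric nonlinear programming problems under the relaxed constant rank condition*, SIAM Journal on Optimization **21** (2011), 314–332.

[14] Rockafellar, R. T.: *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] Zlobec, S.: *Characterizing optimality in nonconvex optimization*, Yugoslav Journal of Operations Research **1** (1991), 3–14.

[16] Zlobec, S.: *Partly convex programming and Zermelo's navigation problems*, Journal of Global Optimization **7** (1995), 229–259.
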